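# The worst-case complexity of a descent hybrid Polak–Ribière–Polyak conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid Polak–Ribière–Polyak method of Babaie-Kafaki and Ghanbari is globally convergent under an Armijo-type line search when the products $g_{k+1}^Td_k$ are bounded above. For this line search and a fixed such bound, the worst-case cost of reaching $\|g_k\|<\varepsilon$ is determined up to constant factors, for all admissible parameters of the method. For functions with a given initial gap and a Lipschitz continuous gradient, the Lipschitz constant being fixed and large enough, the cost is $\Theta(\varepsilon^{-4}/\log(1/\varepsilon))$ iterations and $\Theta(\varepsilon^{-8}/\log^2(1/\varepsilon))$ function evaluations. If the function is also strongly convex, then $O(\log^2(1/\varepsilon))$ iterations and $O(\log^3(1/\varepsilon))$ evaluations suffice, and a single function attains both orders. In particular, the convergence need not be R-linear. All the examples have two variables.

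**Keywords.** Unconstrained optimization, conjugate gradient method, line search, worst-case complexity, lower bound.

**Mathematics Subject Classification.** 90C30, 90C60, 65K05.

## 1. Introduction

Conjugate gradient (CG) methods are standard tools for the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is continuously differentiable. They generate iterates

$$x_{k+1}=x_k+\alpha_kd_k,\quad k=0,1,\ldots,\tag{1.2}$$

starting with $d_0=-g_0$, where $g_k=\nabla f(x_k)$. With $y_k=g_{k+1}-g_k$, the method of Polak, Ribière [11] and Polyak [12] (PRP) takes $d_{k+1}=-g_{k+1}+\beta_k^{PRP}d_k$, where $\beta_k^{PRP}=g_{k+1}^Ty_k/\|g_k\|^2$. A short step makes this parameter small, which acts as a restart. However, the PRP direction may point uphill.

To secure descent, Zhang *et al.* [15] (ZZL) introduced the direction

$$d_{k+1}^{ZZL}=-g_{k+1}+\beta_k^{PRP}d_k-\frac{g_{k+1}^Td_k}{\|g_k\|^2}y_k.\tag{1.3}$$

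Adapting an idea of Dong *et al.* [6], Babaie-Kafaki and Ghanbari [2] considered the parameter

$$\beta_k^{CPRP}=\beta_k^{PRP}-t\,\frac{(g_{k+1}^Td_k)^+}{\|g_k\|^4}\left(\frac{g_{k+1}^Ty_k}{\|g_{k+1}\|}\right)^2,\qquad t>\frac14,\tag{1.4}$$

where $a^+=\max\{a,0\}$. Their hybrid method, HCPRP, is given by

$$d_{k+1}=\begin{cases}-g_{k+1}+\beta_k^{CPRP}d_k,& g_{k+1}^Ty_k\ge0\quad\text{(CPRP update)},\\ d_{k+1}^{ZZL},& g_{k+1}^Ty_k<0\quad\text{(ZZL update)}.\end{cases}\tag{1.5}$$

We study it with the line search of [2, 15]: for fixed $\rho,\delta\in(0,1)$, the step length $\alpha_k$ is the largest of $1,\rho,\rho^2,\ldots$ such that

$$f(x_k+\alpha_kd_k)\le f(x_k)-\delta\alpha_k^2\|d_k\|^2.\tag{1.6}$$

For a bounded level set and a Lipschitz continuous gradient, Theorem 2.6 of [2] gives $\liminf_{k\to\infty}\|g_k\|=0$, provided that

$$g_{k+1}^Td_k\le\Gamma,\quad\forall k\ge0,\tag{1.7}$$

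for some constant $\Gamma>0$. We ask how far this conclusion can be strengthened to a rate.

The natural benchmark is steepest descent. It reaches $\|g_k\|<\varepsilon$ in $O(\varepsilon^{-2})$ iterations, an exponent shown to be sharp by Cartis *et al.* [3], and in $O(\log(1/\varepsilon))$ iterations under strong convexity. Chan–Renous-Legoubin and Royer [4], Neumaier *et al.* [10], and Kimiaei and Babaie-Kafaki [8] obtained guarantees of this kind for CG methods with explicit restarts or safeguards. Das Gupta *et al.* [5] bounded the linear rate of PRP with exact line search on strongly convex functions. Li and Zhou [9] proved local R-linear convergence of the ZZL method under the standard Armijo condition. We know of no published rate for HCPRP.

Here, we show that HCPRP misses both benchmarks, and we find the exact orders. For Lipschitz continuous gradients and runs satisfying (1.7), they are as follows.

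| Objective function | Iterations | Function evaluations |
|---|---|---|
| bounded below | $\varepsilon^{-4}/\log(1/\varepsilon)$ | $\varepsilon^{-8}/\log^2(1/\varepsilon)$ |
| strongly convex | $\log^2(1/\varepsilon)$ | $\log^3(1/\varepsilon)$ |

The lower bounds hold for every $t$, $\rho$ and $\delta$, with Lipschitz and strong convexity constants depending on these parameters. In the first row the example depends on $\varepsilon$, as does the diameter of its level set. In the second row one function serves for all $\varepsilon$.

The logarithm in the first row comes from the switch in (1.5). Roughly speaking, a CPRP update can lengthen the direction after a very short step, but only by increasing $\|g_k\|$. The increase has to be undone by ZZL updates, which shorten the direction.

Section 2 contains the upper bounds and Section 3 the matching examples. Concluding remarks are given in Section 4.

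## 2. Upper bounds for the hybrid method

Throughout, $t>\frac14$ and $\rho,\delta\in(0,1)$ are fixed. A *run* is a sequence generated by (1.2), (1.5) and the line search (1.6), stopped if $g_k=0$. Let $N(\varepsilon)$ be the first index with $\|g_k\|<\varepsilon$. The number of function evaluations made by the line searches up to that index is

$$E(\varepsilon)=\sum_{k<N(\varepsilon)}\left(1+\frac{\log\alpha_k}{\log\rho}\right).$$

**Assumption 2.1.** The gradient of $f$ is $L$-Lipschitz continuous on $\mathbb R^n$, $f(x_0)-\inf f\le\Delta$, and the run satisfies (1.7).

The method commutes with rigid motions. It also has a scaling property: replacing $f$ by $\lambda^2f(\cdot/\lambda)$ and $x_0$ by $\lambda x_0$ multiplies $x_k,g_k,d_k$ by $\lambda$ and $\Delta,\Gamma$ by $\lambda^2$, while $\alpha_k$ and $L$ are unchanged.

We write

$$G_k=\|g_k\|,\quad D_k=\|d_k\|,\quad \ell_k=\alpha_kD_k,\quad W_k=-g_k^Td_k,\quad \omega_k=g_{k+1}^Td_k,$$

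and introduce the scale-free quantities

$$u_k=\frac{D_k}{G_k},\qquad h_k=\frac{\ell_k}{G_k},\qquad c_k=\frac{W_k}{G_k^2},\qquad \xi_k=\frac{(g_{k+1}^Ty_k)^+\,\omega_k}{G_k^2G_{k+1}^2}.$$

In a CPRP update, $\beta_k^{CPRP}=\beta_k^{PRP}(1-t\xi_k^+)$. Since $\|y_k\|\le L\ell_k$, both updates satisfy

$$c_{k+1}=1-\xi_k+t(\xi_k^+)^2,\qquad u_{k+1}\le1+2Lh_ku_k(1+t\xi_k^+).\tag{2.1}$$

The identity gives the sufficient descent property of [2], so that $u_k\ge c_k\ge c:=1-\frac1{4t}$.

Every step length up to $W_k/((\delta+L/2)D_k^2)$ satisfies (1.6). Hence, with $b=\rho/(\delta+L/2)$,

$$\alpha_k=1\quad\text{or}\quad \ell_k\ge bW_k/D_k.\tag{2.2}$$

Since $\alpha_k=h_k/u_k$, setting $a=c\min\{c,b\}$ we get

$$h_ku_k\ge a,\qquad \alpha_k\ge a/u_k^2.\tag{2.3}$$

The general bound is expressed in terms of

$$Q=\frac{\Delta\,\Gamma}{\varepsilon^4\log(\Gamma/\varepsilon^2)}.$$

**Theorem 2.2.** *Suppose that Assumption 2.1 holds, $\Delta\ge\varepsilon^2$ and $\Gamma\ge2\varepsilon^2$. Then $N(\varepsilon)\le CQ$ and $E(\varepsilon)\le CQ^2$, where $C$ depends only on $t,\rho,\delta$ and $L$.*

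*Proof.* By scaling, let $\varepsilon=1$. Condition (1.7) persists when $\Gamma$ is increased, and $\Gamma/\log\Gamma>1$. So we may assume that $\Gamma$ exceeds any given constant. Put

$$A=\frac1a+2L,\qquad \kappa=2\sqrt{t\Gamma},\qquad \Lambda=\log\frac{\kappa L}{A}\ge\frac14\log\Gamma.$$

Let $k+1<N(1)$, so that $G_k,G_{k+1}\ge1$, and let $v_k=g_{k+1}^Ty_k/G_{k+1}$. By (2.3), $1\le\ell_ku_k/a$. Thus (1.3) and (1.4) yield

$$\frac{u_{k+1}}{u_k}\le A\ell_k+t\Gamma(v_k^+)^2.\tag{2.4}$$

We estimate the increments of $V_k=\log u_k-\kappa G_k$.

First, let $v_k\ge0$. From $2G_{k+1}v_k=G_{k+1}^2-G_k^2+\|y_k\|^2$ we obtain

$$v_k\le G_{k+1}-G_k+\tfrac12L^2\ell_k^2.$$

Using $\log z\le2\sqrt z-2$ and $2\sqrt z\le1+2z^2$ in (2.4), we find

$$\log\frac{u_{k+1}}{u_k}\le2\sqrt{A\ell_k}+\kappa v_k-2\le-1+2A^2\ell_k^2+\kappa v_k.$$

Therefore $V_{k+1}-V_k\le-1+(2A^2+\kappa L^2/2)\ell_k^2$.

Next, let $v_k<0$ and put $z=\kappa L\ell_k$. Since $G_k-G_{k+1}\le L\ell_k$,

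$$V_{k+1}-V_k\le\log(A\ell_k)+z=\log z+z-\Lambda\le-1+2z-\Lambda\le-1+\frac{z^2}{\Lambda}.$$

In both cases, $V_{k+1}-V_k\le-1+C\ell_k^2\,\Gamma/\log\Gamma$. Now $u_0=1$, $\sum_k\ell_k^2\le\Delta/\delta$ and $G_k\le\sqrt{2L\Delta}$. Summation gives

$$k+\log u_k\le\kappa\sqrt{2L\Delta}+\frac{C\Delta\Gamma}{\log\Gamma}\le CQ,\qquad\forall k<N(1).$$

As $u_k\ge c$, this bounds $N(1)$. It also bounds $\log u_k$, so by (2.3) each line search uses at most $CQ$ evaluations. □

Next, we turn to strongly convex functions. Here a sequence of short steps behaves like a minimization along a single line, and this limits its duration.

**Theorem 2.3.** *Suppose that Assumption 2.1 holds and $f$ is strongly convex with modulus $\mu$. Then, for $0<\varepsilon\le\frac12$,*

$$N(\varepsilon)\le C\log^2(1/\varepsilon),\qquad E(\varepsilon)\le C\log^3(1/\varepsilon),$$

*where $C$ depends only on $t,\rho,\delta,\mu,L,\Delta$ and $\Gamma$.*

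*Proof.* Let $\Lambda=\log(1/\varepsilon)$ and $f^*=\min f$. All indices below are smaller than $N(\varepsilon)$. Recall that

$$2\mu(f-f^*)\le\|\nabla f\|^2\le2L(f-f^*).\tag{2.5}$$

Convexity and (1.6) give $\delta\alpha_kD_k^2\le W_k$. Consequently,

$$h_ku_k\le c_k/\delta,\qquad h_k\le1/\delta,\qquad -W_k\le\omega_k\le LW_k/\delta.\tag{2.6}$$

Call $k$ *short* if $h_k\le\eta$, and *long* otherwise. The constant $\eta\le\min\{c/2,1/(4L)\}$ is fixed in Step 3, and $C_1,C_2$ will not depend on it. By (1.6) and (2.5), a long step multiplies $f-f^*$ by at most $1-2\mu\delta\eta^2$. So there are at most $C\Lambda$ long indices.

*Step 1: consecutive short indices.* If $k$ is short, then $G_{k+1}\ge G_k/2$, and (2.6) gives $|\xi_k|\le2L(1+L/\delta)h_kc_k$. By (2.1) and (2.6),

$$c_{k+1}\le C_1(1+h_kc_k)^2,\qquad u_{k+1}\le C_1c_k^2.\tag{2.7}$$

If $k+1$ is also short, then $a\le h_{k+1}u_{k+1}\le\eta C_1c_k^2$. Hence

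$$c_k\ge R:=\sqrt{a/(C_1\eta)}\quad\text{whenever $k$ and $k+1$ are short.}\tag{2.8}$$

*Step 2: a bound for $c_k$ and $u_k$.* By (1.7), $\xi_k^+\le C\varepsilon^{-3}$. After a ZZL update, or a CPRP update with $\omega_k>0$, (2.1) therefore gives $W_{k+1}\le\overline W:=C\varepsilon^{-6}$. We choose this constant so that also $2G_j^2\le\overline W$ for all $j$. In the remaining case, (2.6) gives

$$W_{k+1}=G_{k+1}^2+\beta_k^{PRP}|\omega_k|\le\tfrac12\overline W+Lh_k(1+Lh_k)W_k.$$

Thus $\max\{W_k,\overline W\}$ does not increase at a short index, and it grows by a bounded factor at a long one. Together with (2.1) and (2.6), this shows that

$$c_k\le u_k\le e^{C\Lambda}.\tag{2.9}$$

*Step 3: the length of a chain of short indices.* Let $i,i+1,\ldots,j$ be short, and define

$$P_k=f(x_k)-\min_{\tau\in\mathbb R}f(x_k+\tau d_k)\le\frac{W_k^2}{2\mu D_k^2}.$$

A short index has $\alpha_k=h_k/u_k<1$. So (2.2) gives, with $\nu=2\mu\delta b^2\le1$,

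$$\nu P_k\le\delta\ell_k^2\le f(x_k)-f(x_{k+1})\le P_k.\tag{2.10}$$

Let $i\le k\le j-2$, and assume $R>1$. Then $c_{k+1}\ge R>1$, so $d_{k+1}$ comes from a CPRP update. Let $z=x_{k+1}+\tau d_{k+1}$ minimize $f$ along this direction. From $\mu\tau D_{k+1}^2\le W_{k+1}\le L\tau D_{k+1}^2$ we get $0<\tau\le1/\mu$ and

$$P_{k+1}\ge\frac\mu2\tau^2D_{k+1}^2\ge\frac{\mu R}{2L}\,\tau G_{k+1}^2.$$

The point $z+\tau g_{k+1}$ lies on the line $x_k+\mathbb Rd_k$. Also, $\|\nabla f(z)\|\le\sqrt{L/\mu}\,G_{k+1}$ by (2.5). Hence

$$
\begin{aligned}
f(x_k)-P_k\le f(z+\tau g_{k+1})&\le f(z)+\left(\sqrt{\frac L\mu}+\frac L{2\mu}\right)\tau G_{k+1}^2\\
&\le f(x_{k+1})-\left(1-\frac{C_2}R\right)P_{k+1}.
\end{aligned}
$$

Fix $\eta$ so that $R>\max\{1,4C_1,2C_2/\nu\}$. With (2.10), the last inequality gives $P_{k+1}\le(1-\nu/2)P_k$. Therefore

$$h_k^2\le\frac{\Delta}{\delta\varepsilon^2}\left(1-\frac\nu2\right)^{k-i}.$$

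On the other hand, $c_{k+1}>4C_1$ and (2.7) force $h_kc_k>1$. In view of (2.9), we conclude that $j-i\le C\Lambda$.

It follows that $N(\varepsilon)\le C\Lambda^2$. By (2.3) and (2.9), each line search uses at most $C\Lambda$ evaluations. □

**Remark 2.4.** If the last term of (2.4) is absent, then $\log(u_{k+1}/u_k)\le-1+2A^2\ell_k^2$. This gives $N(\varepsilon)=O(1+\Delta\varepsilon^{-2})$ without (1.7), and it applies in three cases:

- to the ZZL method;
- to HCPRP with $\beta_k^{CPRP}$ replaced by $(\beta_k^{CPRP})^+$, a truncation in the manner of [7, 13] which preserves $c_k\ge c$;
- to HCPRP itself when $L\le2\delta/3$, since (1.6) implies $(\delta-L/2)\alpha_kD_k^2\le W_k$ and hence $\omega_k\le0$.

In particular, Theorem 2.2 can be sharp only when $L$ is large enough.

## 3. Worst-case examples

Here, we show that both theorems are sharp. As in the examples of Powell [13] and Cartis *et al.* [3], we first prescribe the iterates and gradients and then fit a function to them.

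By *data* we mean points $x_k\in\mathbb R^2$, vectors $g_k$ and numbers $F_k$ with the following properties: $d_0=-g_0$, relations (1.2) and (1.5) hold with $\alpha_k\in\{1,\rho,\rho^2,\ldots\}$, and

$$F_{k+1}=F_k-\delta\ell_k^2.\tag{3.1}$$

If $f(x_k)=F_k$ and $\nabla f(x_k)=g_k$, then (1.6) holds with equality. The data then form a run as soon as all larger trial steps are rejected.

Our directions will almost reverse at each iteration. Accordingly, let $e_k=(-1)^{k+1}d_k/D_k$, and let $e_k^\perp$ be its counterclockwise rotation by a right angle. We prescribe

$$g_{k+1}=p_k\frac{d_k}{D_k}+q_{k+1}e_k^\perp,\qquad p_k\ge0.$$

Put $\tilde p_k=W_k/D_k\in(0,G_k]$ and $\tilde q_k=g_k^Te_k^\perp$. Then

$$\omega_k=p_kD_k,\qquad g_{k+1}^Ty_k=p_k(p_k+\tilde p_k)+q_{k+1}(q_{k+1}-\tilde q_k).\tag{3.2}$$

An update is called *reversing* if $d_{k+1}=-g_{k+1}+\beta_kd_k$ with $\beta_k<0$. For such an update,

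$$
\begin{gathered}
|\beta_k|D_k\le D_{k+1}\le|\beta_k|D_k+G_{k+1},\\
\|e_{k+1}-e_k\|\le\frac{2G_{k+1}}{D_{k+1}},\qquad|\tilde q_{k+1}-q_{k+1}|\le\frac{2G_{k+1}^2}{D_{k+1}}.
\end{gathered}\tag{3.3}
$$

Both examples start with $G_0=\gamma$, $\alpha_0=1$ and $p_0=q_1=1$, where $\gamma\le1/100$ is a small positive constant. Then $\ell_0=\omega_0=\gamma$ and $g_1^Ty_0=2+\gamma$. So $\beta_0^{CPRP}\le3\gamma^{-2}-\frac12\gamma^{-3}\le-\frac14\gamma^{-3}$. The first update is therefore reversing, and

$$D_1\ge\frac1{4\gamma^2}.\tag{3.4}$$

**Theorem 3.1.** *There is a constant $C_0$, depending only on $t,\rho,\delta$, with the following property. Whenever $\Delta,\Gamma\ge C_0\varepsilon^2$, there exist a coercive function $f:\mathbb R^2\to\mathbb R$ and a point $x_0$ such that Assumption 2.1 holds with $L=C_0$, and*

$$N(\varepsilon)\ge Q/C_0,\qquad E(\varepsilon)\ge Q^2/C_0.$$

*Proof.* In this proof, $C$ depends only on $t,\rho,\delta$, and not on $\gamma$. The constant $\gamma$ is taken small in terms of $t,\rho,\delta$. By scaling, we assume that $\varepsilon=\gamma$ and that $\Delta$ and $\Gamma$ are large.

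*Step 1: the data.* Let $J$ be the largest integer with $4^J\le\gamma\Gamma$, and put $s=2^{-J}$. Let $m$ be the power of two with $J+9\le m<2(J+9)$. For large $\Gamma$ we have $3ms\le1$. A *block* is the list

$$\underbrace{s,\ldots,s}_{m\text{ terms}},\ 2s,\ 4s,\ \ldots,\ ms,\ \ldots,\ 4s,\ 2s,$$

and its entry $ms$ is called the *peak*. The other entries add up to $(3m-4)s$, and the squares of all entries add up to at most $2m^2s^2$.

Let $M=\lfloor(\Delta-9)/(2m^2s^2)\rfloor$. Define $\sigma_1,\ldots,\sigma_K$ as the list $1,\frac12,\ldots,2s$, followed by $M$ blocks, followed by $s,2s,\ldots,1$. The last $s$ is repeated if necessary to make $K$ even. Put $\sigma_0=\sigma_{K+1}=1$. Consecutive terms differ by a factor of at most two, so $2^{-k}\le\sigma_k\le1$.

For $1\le k<K$, set

$$(p_k,\,q_{k+1})=\begin{cases}\big(0,\ q_k-(3m-4)s\big),&\text{if $\sigma_k$ is a peak},\\[2pt] \big(1/(\gamma\sigma_k^2D_k),\ q_k+\sigma_k\big),&\text{otherwise},\end{cases}$$

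and let $g_{K+1}=0$ and $F_{K+1}=0$. The net change of $q_k$ over a block is zero, and so $1\le q_k\le4$ for $1\le k\le K$.

Fix $\zeta\in(0,\frac14]$ so small that

$$\chi:=\max\left\{\rho^2,\ \frac{1+\zeta^2}{(1-2\zeta)^2(1+\rho/4)}\right\}<1.$$

For $1\le k\le K$, let $\alpha_k$ be the largest power of $\rho$ for which $\ell_k\le\sigma_k$ if $k$ is odd, and $\ell_k\le\frac12\rho\zeta\sigma_k$ if $k$ is even.

*Step 2: growth of the directions.* We claim that all updates with $k<K$ are reversing, and that

$$D_k\ge8^k/\gamma,\qquad1\le k\le K.\tag{3.5}$$

The case $k=1$ follows from (3.4). Suppose that the claim holds up to the direction $d_k$, where $k<K$. Then $p_j\le\sigma_j$ for $j\le k$, and so $1\le G_k,G_{k+1}\le5$. By (3.3), $|\tilde q_k-q_k|\le50\gamma8^{-k}\le\sigma_k/2$.

If $\sigma_k$ is not a peak, (3.2) gives $g_{k+1}^Ty_k\ge\sigma_k/2$ and $\omega_k=1/(\gamma\sigma_k^2)$. The update is of CPRP type, and for small $\gamma$,

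$$\beta_k\le50-\frac{t}{4\cdot5^6\,\gamma}\le-16.$$

If $\sigma_k$ is a peak, then $g_{k+1}^Ty_k\le-\sigma_k/2$ and $\omega_k=0$. The update is of ZZL type, its third term vanishes, and $\beta_k=\beta_k^{PRP}\le-\sigma_k/50\le-2^{-J-6}$.

Thus $D_k/8^k$ is divided by at most $2^{J+9}$ at a peak and is at least doubled at every other index. Each peak is preceded in its block by at least $m\ge J+9$ other indices, which proves the claim.

In particular, $\omega_k\le4^J/\gamma\le\Gamma$ for all $k$, so (1.7) holds. Since $D_k>1$, each $\ell_k$ with $k\ge1$ exceeds $\rho$ times its prescribed upper bound. Hence $\sigma_k\le C\ell_k$, and for odd $k$,

$$\ell_{k\pm1}\le\zeta\ell_k,\qquad\ell_{k\pm2}\ge\rho\ell_k/4,\tag{3.6}$$

whenever the indices lie in $[1,K]$.

Use coordinates $(X,Z)$ with origin $x_K$ and axes $e_K,e_K^\perp$. For $1\le k\le K+1$, define $X_k$ by $X_K=0$ and $X_{k+1}=X_k+(-1)^{k+1}\ell_k$. Summing (3.3) with the help of (3.5), we obtain

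$$\|e_k-e_K\|\le2\gamma8^{-k},\qquad\|x_k-(X_k,0)\|\le3\gamma8^{-k}\le3\gamma\sigma_k^2.\tag{3.7}$$

By (3.6),

$$X_1<X_3<X_2<X_5<X_4<\cdots<X_{K+1}<X_K.\tag{3.8}$$

Neighbors in this list have indices differing by at most three, and $X_k$ is at distance at least $\sigma_k/C$ from its neighbors. So, for small $\gamma$,

$$\|x_j-x_k\|\ge\max\{\sigma_j,\sigma_k\}/C,\qquad j\ne k,\quad\{j,k\}\ne\{0,1\},\tag{3.9}$$

while $\|x_0-x_1\|=\gamma$.

*Step 3: a profile that rejects longer steps.* For even $j\in[2,K]$, let $I_j=[X_j-2\ell_j,X_j]$, whose midpoint is $X_{j+1}$. By (3.6), these intervals are disjoint, are ordered by $j$, and lie to the right of $X_1$. Define $\varphi:\mathbb R\to[0,\infty)$ as follows:

- $\varphi=F_1$ to the left of $I_2$, $\varphi=F_j$ between $I_j$ and $I_{j+2}$, and $\varphi=F_K$ to the right of $I_K$;
- $\varphi=F_{j+1}$ at the midpoint of $I_j$;
- on each half of $I_j$, $\varphi$ is the monotone cubic with these end values and zero end slopes.

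Then $\varphi(X_k)=F_k$ and $\varphi'(X_k)=0$. The variation of $\varphi$ on $I_j$ is at most $C\ell_j^2$. So $\varphi$ and $\varphi'$ are $C$-Lipschitz continuous. We claim that

$$\varphi\big(X_k+(-1)^{k+1}\ell\big)\ge F_k-\chi\delta\ell^2,\qquad\forall\,\ell\ge\ell_k/\rho,\quad1\le k\le K.\tag{3.10}$$

If $k$ is even, the left-hand side is at least $F_{k+1}\ge F_k-\rho^2\delta\ell^2$. If $k$ is odd, let $I_j$ be the last interval whose left endpoint is at most $X_k+\ell$. When $j=k+1$, the left-hand side equals $F_{k+1}$, and the same estimate applies.

When $j\ge k+3$, the left-hand side is at least $F_{j+1}$. Let $\sum'$ denote summation over the odd $i\in[k,j]$, of which there are at least two. By (3.6),

$$\ell\ge(1-2\zeta){\sum}'\ell_i,\qquad\Big({\sum}'\ell_i\Big)^2\ge\Big(1+\frac\rho4\Big){\sum}'\ell_i^2,\qquad F_k-F_{j+1}\le\delta(1+\zeta^2){\sum}'\ell_i^2.$$

These three inequalities give (3.10).

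*Step 4: the function.* Let $\psi$ be piecewise linear with nodes (3.8) and constant outside $[X_1,X_K]$, with $\psi(X_k)=q_k$ for $k\le K$ and $\psi(X_{K+1})=q_K$. Since $|q_{k+1}-q_k|\le3\sigma_k$ for $1\le k<K$, the function $\psi$ is $C$-Lipschitz continuous. Also, $1\le\psi\le4$. With $S=[X_1,X_K]\times\{0\}$, put

$$\Phi(X,Z)=\varphi(X)+\frac12\int_{X-Z}^{X+Z}\psi(\tau)\,d\tau,\qquad\bar f=\Phi+\operatorname{dist}(\cdot,S)^2.$$

Both $\Phi$ and $\nabla\bar f$ are $C$-Lipschitz continuous. As $\Phi\ge-4\operatorname{dist}(\cdot,S)$, the function $\bar f$ is coercive and at least $-4$. At $(X_k,0)$, it has value $F_k$ and gradient $(0,\psi(X_k))$. From (3.7) and $p_{k-1}\le2\sigma_k$, we get

$$|F_k-\bar f(x_k)|\le C\gamma\sigma_k^2,\qquad\|g_k-\nabla\bar f(x_k)\|\le C\sigma_k\tag{3.11}$$

for $1\le k\le K$. These bounds also hold for $k=0$ and $k=K+1$, because $\sigma_0=\sigma_{K+1}=1$ and $\|x_0-x_1\|=\gamma$.

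Let $\vartheta$ be a fixed smooth function supported in the open unit disc and equal to one near the origin. Define

$$f(x)=\bar f(x)+\sum_{k=0}^{K+1}\vartheta\!\left(\frac{3(x-x_k)}{\gamma\sigma_k}\right)\Big[F_k-\bar f(x_k)+(g_k-\nabla\bar f(x_k))^T(x-x_k)\Big].$$

By (3.9), the summands have disjoint supports for small $\gamma$. By (3.11), the $k$th summand is at most $C\gamma\sigma_k^2$ in absolute value, and its second derivatives are bounded by $C/\gamma$. Hence $f$ interpolates the data, is coercive, satisfies $f\ge-5$, and has a $(C/\gamma)$-Lipschitz continuous gradient.

Consider a trial point $z=x_k+\ell d_k/D_k$ with $1\le k\le K$ and $\ell\ge\ell_k/\rho$. By (3.7) and $\sigma_k\le C\ell$, it lies within $C\gamma\ell^2$ of $(X_k+(-1)^{k+1}\ell,0)$. If it lies in the support of the $j$th summand, then $\sigma_j\le C\ell$, either by (3.9) or because $\sigma_j=\sigma_k$. So (3.10) gives

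$$f(z)\ge\Phi(z)-C\gamma\ell^2\ge F_k-(\chi\delta+C\gamma)\ell^2>F_k-\delta\ell^2$$

for small $\gamma$. All larger trial steps are rejected, and the data form a run.

*Step 5: counting.* We have $F_0\le4+2Mm^2s^2$, so $f(x_0)-\inf f\le\Delta$. Moreover, $N(\gamma)=K+1\ge Mm$. With $\gamma$ now fixed, this is at least a constant multiple of $\Delta4^J/m$, and hence of $Q$. Finally, (3.5) gives $\alpha_k\le8^{-k}$, so $E(\gamma)\ge K^2/C$. □

For the strongly convex example, put $B_{ij}=F_i-F_j-g_j^T(x_i-x_j)$. We use the following extension theorem of Azagra and Mudarra ([1], Thm. 1.3); for finite sets, see also Taylor *et al.* [14]. *If an arbitrary family $(x_i,g_i,F_i)$ with distinct points satisfies $B_{ij}\ge\|g_i-g_j\|^2/(2L')$ for all $i,j$ and some $L'>0$, then it is interpolated by a convex function on the whole space with a Lipschitz continuous gradient.*

We will verify the scale-invariant conditions

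$$B_{ij}\ge\|x_i-x_j\|^2/C,\qquad\|g_i-g_j\|\le C\|x_i-x_j\|,\qquad\forall i,j.\tag{3.12}$$

With $\mu=1/C$, they allow the theorem to be applied to $(x_i,\ g_i-\mu x_i,\ F_i-\frac\mu2\|x_i\|^2)$. So (3.12) yields a strongly convex interpolant with a Lipschitz continuous gradient.

The next lemma provides arbitrarily long stretches of iterations in which the gradient stays bounded away from zero.

**Lemma 3.2.** *There are constants $\gamma\in(0,1/100]$ and $C$, depending only on $t,\rho,\delta$, such that for every $K\ge2$ there exist data indexed by $0,\ldots,K+1$, with distinct points, which satisfy (3.12) and the following:*

1. *$G_0=\gamma$, $\ \frac12\le G_k\le3$ for $1\le k\le K$, $\ d_K=-g_K$ and $g_{K+1}=0$;*
2. *$\omega_k\le C^K$ and $\alpha_k\le2^{-k}$ for $k<K$;*
3. *$1/C\le\|x_k-x_{K+1}\|\le C$ and $F_k-F_{K+1}\le C$ for $k\le K$.*

*Proof.* Let $\theta=\delta(1-\delta)/20$ and $H=(\rho\theta)^{-3}$. Use the common first step described before (3.4). For $1\le k<K$, let $\alpha_k$ be the largest power of $\rho$ with $\ell_k\le\theta\ell_{k-1}$, and set $p_k=\ell_k$. Write $\sigma_k=\ell_k/\gamma$.

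*Step 1: the gradients.* We show by induction that $q_{k+1}\in[\tilde q_k-\sigma_k,\tilde q_k+\sigma_k]$ can be chosen so that the update is of CPRP type, with $\beta_k=-H$ for $1\le k\le K-2$ and $\beta_{K-1}=0$. If the earlier choices have been made, then (3.3) and (3.4) give

$$D_j\ge\frac{H^{j-1}}{4\gamma^2},\qquad(\rho\theta)^j\le\sigma_j\le\theta^j,\qquad1\le j\le k.\tag{3.13}$$

Inductively, $G_j\le3$ and $|\tilde q_j-q_j|\le18/D_j$. Since $q_1=1$ and $\sum_j(\theta^j+18/D_j)<\frac12$ for small $\gamma$, the interval allowed for $q_{k+1}$ lies in $[\frac12,2]$. Hence $\frac12\le G_{k+1}\le3$.

By (3.2), $g_{k+1}^Ty_k$ increases with $q_{k+1}$ on this interval. At the left endpoint it is at most $(4\gamma-\frac12)\sigma_k<0$, and at the right endpoint it is at least $\sigma_k/2$. At its zero, $\beta_k^{CPRP}=0$. At the right endpoint, for small $\gamma$,

$$\beta_k^{CPRP}\le72-\frac{t\gamma\sigma_k^3D_k}{4\cdot3^6}\le72-\frac{t}{16\cdot3^6H\gamma}<-H.$$

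The intermediate value theorem gives the required choice.

Thus $d_K=-g_K$. Property (2) follows from $\omega_k\le D_k\le D_1(H+3)^{k-1}$ and $\alpha_k\le\theta^k$ for $1\le k<K$.

*Step 2: condition (3.12) for indices up to $K$.* For $0\le i\le l<K$ and small $\gamma$, (3.3) and (3.13) give $\|e_l-e_i\|\le48\gamma^2H^{-i}\le\theta\ell_i/3$. We now fix $\gamma$. It follows that

$$\left|\frac{g_j^Td_l}{D_l}-(-1)^{j-1-l}p_{j-1}\right|\le\theta\,\ell_{\min\{l,\,j-1\}},\qquad1\le j\le K,\quad0\le l<K.\tag{3.14}$$

Let $0\le i<j\le K$. Since $\sum_{i<l<K}\ell_l\le2\theta\ell_i$, we have

$$\ell_i/2\le\|x_j-x_i\|\le2\ell_i,\qquad\delta\ell_i^2\le F_i-F_j\le\delta(1+\theta)\ell_i^2.$$

If $j=i+1$, then $g_j^T(x_j-x_i)=p_i\ell_i\ge0$. Otherwise $p_{j-1}\le\theta\ell_i$, and (3.14) gives $g_j^T(x_j-x_i)\ge-4\theta\ell_i^2$. In either case,

$$B_{ij}\ge(\delta-4\theta)\ell_i^2\ge\theta\ell_i^2.$$

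For the opposite order, $d_0=-g_0$ gives $-g_0^T(x_j-x_0)\ge(1-2\theta)\ell_0^2$. If $i\ge1$, then $p_{i-1}\ge\ell_{i-1}\ge\ell_i/\theta$, and (3.14) gives $-g_i^T(x_j-x_i)\ge(1-5\theta)p_{i-1}\ell_i\ge\ell_i^2$. Therefore

$$B_{ji}\ge(1-\delta-3\theta)\ell_i^2\ge\theta\ell_i^2.$$

Finally, $\|y_0\|\le C\ell_0$. For $1\le l<K$, (3.14) gives $\|y_l\|\le p_l+2p_{l-1}+\sigma_l\le C\ell_l$. Hence $\|g_i-g_j\|\le C\ell_i$, and (3.12) holds for these indices.

*Step 3: the last step.* Let $\alpha_K=\alpha$ be a small power of $\rho$, and put $g_{K+1}=0$. For $k\le K$, we have $B_{k,K+1}=F_k-F_{K+1}\ge\delta\alpha^2/4$. With $r=\|x_k-x_K\|$ and the constant $C$ of Step 2,

$$
\begin{aligned}
B_{K+1,k}&=B_{Kk}+\alpha g_k^Tg_K-\delta\alpha^2G_K^2\\
&\ge\frac{r^2}C-3C\alpha r+\frac{(1-\delta)\alpha}4\ \ge\ \frac{(1-\delta)\alpha-9C^3\alpha^2}4.
\end{aligned}
$$

Fix $\alpha$, independently of $K$, so that the last expression is positive. Since

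$$B_{k,K+1}+B_{K+1,k}=g_k^T(x_k-x_{K+1})\le3\|x_k-x_{K+1}\|,$$

the lower bound in (3) follows. The upper bounds follow from $\sum_{k\le K}\ell_k\le4$. These estimates also give (3.12) for the pairs involving $K+1$, with a larger constant. □

**Theorem 3.3.** *For every $\Gamma>0$, there exist a strongly convex function $f:\mathbb R^2\to\mathbb R$ with a Lipschitz continuous gradient, a point $x_0$ and a constant $C$ such that the run is infinite, satisfies (1.7), and*

$$\|g_k\|\ge C^{-1}e^{-C\sqrt k},\qquad\forall k\ge0.$$

*Moreover, $N(\varepsilon)\ge C^{-1}\log^2(1/\varepsilon)$ and $E(\varepsilon)\ge C^{-1}\log^3(1/\varepsilon)$ for all small $\varepsilon$. The Lipschitz constant and the strong convexity modulus depend only on $t,\rho,\delta$.*

*Proof.* By scaling, it suffices to treat $\Gamma=1$. Let $\lambda\in(0,\frac12]$ be a small constant. For $K=2,3,\ldots$, let *phase $K$* be the data of Lemma 3.2 with points and gradients multiplied by $\lambda^K$ and values by $\lambda^{2K}$.

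Translate each phase and shift its values so that its first point and value equal the last point and value of the preceding phase. Rotate it so that its first gradient is a positive multiple of the last nonzero gradient of that phase. Then discard the zero gradients and number the data consecutively.

At a junction we have $d_k=-g_k$ and $g_{k+1}=rg_k$ with $0<r\le2\lambda\gamma<1$. So $\omega_k<0$ and $g_{k+1}^Ty_k<0$. The last two terms of (1.3) cancel, and $d_{k+1}=-g_{k+1}$. The joined sequence therefore obeys (1.5). Within phase $K$, we have $\omega_k\le(C\lambda^2)^K\le1$ for small $\lambda$, so (1.7) holds.

It remains to check (3.12) for an index $i$ in phase $K$ and an index $j$ in a later phase. Undo the scaling of phase $K$. By Lemma 3.2, $(x_j,g_j,F_j)$ then lies within $C\lambda$ of the discarded last datum of that phase. Thus $\|x_i-x_j\|$, $B_{ij}$ and $B_{ji}$ differ by at most $C\lambda$ from their values for that datum. By (3.12) and property (3), those values are bounded below by a positive constant, while distances and gradients are bounded above. So, for small $\lambda$, all points are distinct and (3.12) holds with a single constant.

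Let $f$ be the resulting strongly convex interpolant. The function

$$\alpha\mapsto f(x_k+\alpha d_k)-f(x_k)+\delta\alpha^2D_k^2$$

is strictly convex, and by (3.1) it vanishes at $0$ and $\alpha_k$. It is therefore positive for $\alpha>\alpha_k$, and the data form a run.

Phase $K$ consists of $K+1$ iterations, all with $G_k\ge\gamma\lambda^K$. By property (2), it uses at least $K^2/C$ evaluations. Iteration $k$ belongs to a phase with $K\le\sqrt{2k+6}$, which gives the bound on $\|g_k\|$. Summing over the phases with $\gamma\lambda^K\ge\varepsilon$ gives the bounds on $N(\varepsilon)$ and $E(\varepsilon)$. □

## 4. Conclusions

The convergence theorem of [2] for the Armijo-type line search has been given a sharp quantitative form for globally Lipschitz continuous gradients. Under (1.7), and for a large enough Lipschitz constant, the worst-case number of iterations is of order $\Delta\Gamma\varepsilon^{-4}/\log(\Gamma/\varepsilon^2)$ as $\varepsilon\to0$. The worst-case number of function evaluations is of the order of its square. Letting $\Gamma$ grow shows that, without (1.7), no bound in terms of $L$, $\Delta$ and $\varepsilon$ alone exists. Under strong convexity and (1.7), the best rate valid for all functions has the form $\exp(-\Theta(\sqrt k))$.

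The examples satisfy all the hypotheses of Theorem 2.6 of [2], and they exist for every choice of $t$, $\rho$ and $\delta$. On the other hand, truncating $\beta_k^{CPRP}$ at zero restores the $O(\varepsilon^{-2})$ iteration bound and makes (1.7) unnecessary. We have not determined the nonconvex order when the diameter of the level set is also prescribed, or the orders for objective functions with a Lipschitz continuous Hessian.
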